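# A Sharp Law for the Input Dynamic Range of Unstable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a range of input magnitudes is needed to stabilize a linear dynamical system (LDS) with $k$ exploding modes and $m$ inputs. Ran-Milo, Assos and Hazan proved an exponential lower bound when the first input points in a random direction. They also gave a system on which a well-chosen direction escapes the bound entirely. We show that this freedom is typically worth almost nothing. For any exploding state matrix $A$ that $m$ inputs can control, after a small Gaussian perturbation of the input matrix, the least dynamic range is $|\det A|^{1/m}$ up to polynomial factors, in all directions at once. For symmetric $A$ with eigenvalue moduli in a fixed compact subset of $(1,\infty)$, a Gaussian input matrix and fixed $m$, it is $\Theta(|\det A|^{1/m}/\sqrt k)$. The reason is that random actuators share instability equally. The matrix of minimum stabilization energies is exponentially large but well conditioned, and in the symmetric case its expected log condition number has a bound independent of $k$.

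## 1 Introduction

An actuator has a largest command it can apply and a smallest one it can resolve. Their ratio limits which unstable systems it can stabilize. Ran-Milo, Assos and Hazan [1] formalized this ratio as the *input dynamic range* and used it to argue that systems with few unstable modes are the ones worth learning to predict. Suppose $A$ has $k$ distinct real eigenvalues of modulus at least $1+\eta$, and the first input has a uniformly random direction in $\mathbb R^m$. They show that, with probability $1-\delta$, stabilization requires dynamic range at least
$$\frac{\delta}{\sqrt m}\,\frac{\eta}{2(1+\eta)}\Big(1+\frac\eta2\Big)^{k/m}.\tag{1}$$

A controller, however, chooses its own first input, and the choice can matter enormously. As observed in [1], if the input matrix is $B=[b,Ab]$, then the inputs $(1,0)^\top,(0,-1)^\top$ return the state to zero with dynamic range $1$, whatever $k$ is. The proof of (1) finds one expensive direction and leaves open whether cheap ones exist. This raises our question: *what is the least dynamic range when the first direction is free, and does a typical system have a cheap direction?*

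The answer is governed by $\mu=|\det A|^{1/m}$. Every controllable system can be stabilized, from some first direction, with dynamic range $O((1+k/m)\mu)$. Once $B$ is slightly perturbed, every direction costs $\mu$ up to a polynomial factor (Theorem 7). This holds with complex eigenvalues, Jordan blocks and arbitrarily ill-conditioned eigenvectors. For real diagonal $A$, as in [1], with bounded spectrum and Gaussian $B$, we find the exact order $\mu/\sqrt k$ (Theorem 8). For example, when all eigenvalues are very close to $2$, (1) gives about $1.5^{k/m}$ for most directions, while the truth is $\Theta(2^{k/m}/\sqrt k)$ for all of them.

Both theorems rest on a property of a classical object, the $m\times m$ matrix $N$ whose quadratic form is the least energy of a stabilizing sequence with a given first input. Its determinant is $(\det A)^2$, but this leaves its eigenvalues free to differ by exponential factors. We prove that for perturbed $B$ they differ by a polynomial factor (Theorem 3). For symmetric $A$ and Gaussian $B$, they differ by a factor that does not grow with the dimension (Theorem 4). Neither bound involves eigenvalue gaps, although $N$ is defined by inverting a Gramian that can be arbitrarily close to singular.

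## 2 Related Work

**Dynamic range and restricted coefficients.** The closest result is (1). We take the definition of dynamic range from [1], along with the idea of bounding it below by a discounted energy. Retuning their discount would give the correct exponential rate for a *random* direction. It would give no bound for the best direction and no upper bound.

For $m=1$, our lower bound is the bound of Beaucoup, Borwein, Boyd and Pinner [2] on zeros of power series with bounded coefficients. Szehr and Zarouf [3] showed that $(1-z^2)$ times the $k$-th power of a real Blaschke factor has coefficients $O(k^{-1/2})$. Lemma 13 adapts their multiplier idea to matrix-valued products with many different zeros.

**The cost of instability.** The product of the unstable eigenvalues, or Mahler measure, determines the coarsest stabilizing quantizer [4] and the least signal-to-noise ratio [5] for single-input state feedback. With several inputs, it determines the *total* channel capacity when the designer may allocate capacity among channels [6]. We ask how the cost divides when the actuators are given and random. An algebraic counterpart is classical: the controllability indices of a generic system differ by at most one [7]. We know of no earlier bound on the conditioning of $N$ for random $B$.

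**Gramians and smoothed analysis.** Controllability Gramians of systems with few inputs are often exponentially ill-conditioned [8, 9, 10]. Those results compare directions in state space, whereas ours compare directions in input space. Our perturbation model is that of Spielman and Teng [11]. Lemma 11 combines Crofton's formula [12] with the Gaussian rotation argument that Kane [13] used for polynomial threshold functions. Our upper bounds use Ball's plank theorem [14].

## 3 Problem Setup

**Linear dynamical system.** We consider
$$x_t=Ax_{t-1}+Bu_t,\qquad x_0=0,\qquad A\in\mathbb R^{k\times k},\quad B\in\mathbb R^{k\times m}.$$
Throughout, $A$ is *exploding*: its eigenvalues $\lambda_1,\dots,\lambda_k$ have modulus greater than $1$. Section 4.4 adds stable modes. We assume that $(A,B)$ is controllable. For random $B$ this holds almost surely provided it holds for some $k\times m$ input matrix, for instance when the eigenvalues are distinct.

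A sequence $u$ is *stabilizing* if $x_t\to0$. We write $\|\cdot\|$ for Euclidean and operator norms, and set
$$\|u\|_\infty=\sup_t\|u_t\|,\qquad \|u\|_2^2=\sum_t\|u_t\|^2,\qquad \mu=|\det A|^{1/m}.$$
A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

**Dynamic range.** Following [1], let $\mathrm{IDR}(u)=\|u\|_\infty/\inf\{\|u_t\|:u_t\ne0\}$.

**Definition 1 (Least dynamic range).** For a unit vector $v\in\mathbb R^m$, let $R(v)$ be the infimum of $\mathrm{IDR}(u)$ over stabilizing sequences whose first nonzero input is a positive multiple of $v$.

**Stabilization energy.** Let $E(v)$ be the least value of $\|u\|_2$ over stabilizing sequences with $u_1=v$. As recalled in Appendix A,
$$E(v)^2=v^\top Nv,\qquad N=I+B^\top\Big(\sum_{j\ge1}A^{-j}BB^\top (A^{-j})^\top\Big)^{-1}B,\qquad \det N=\mu^{2m}.\tag{2}$$

**Definition 2 (Imbalance).** The imbalance of $(A,B)$ is $\kappa=\max_{\|v\|=1}E(v)/\min_{\|v\|=1}E(v)$.

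Thus $\kappa^2$ is the condition number of $N$. By (2), for unit vectors,
$$\min_vE(v)\le\mu,\qquad \mu/\kappa\le E(v)\le\kappa\mu.\tag{3}$$

## 4 Main Results

### 4.1 Random Actuators Share Instability Equally

For $B=[b,Ab]$ the imbalance is at least $|\det A|/2$. Our first theorem shows that such examples are fragile for every state matrix.

**Theorem 3.** *Let $B=B_0+\sigma Z$, where $B_0$ is arbitrary, $\sigma>0$ and $Z$ is standard Gaussian. With probability at least $1-\delta$,*
$$\kappa\le1+\frac{3k\|AB\|}{2\sigma\delta}.$$

*Proof sketch (full proof in Appendix B).* Adding a multiple of $ABpq^\top$ to $B$ lets an input in direction $q$ imitate an input in direction $p$ applied one step earlier. If $q$ is much cheaper than $p$, this perturbation must move the subspace of stabilizing inputs very fast. But the Plücker coordinates of its orthogonal complement have degree $k$ in $B$. Crofton's formula therefore bounds its average speed by $O(k/\sigma)$. ∎

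For symmetric systems the dimension disappears.

**Theorem 4.** *If $A$ is symmetric and $B$ is standard Gaussian, then*
$$\mathbb E\log\kappa\le\log\big(2m\|A\|^4\big).$$

Some dependence on $\|A\|$ is necessary, since $\kappa=\|A\|$ when $k=1<m$.

*Proof sketch (full proof in Appendix C).* We pass the input through a lossless filter that acts on each real mode as a scaled rotation. After removing the scalings, the filtered system has a new input matrix with the same law as $B$. The expected log-determinant of the Gramian is therefore unchanged. We compute the change in this determinant a second way, as a determinant of size $2m$, and show that a large imbalance would force it to increase. ∎

### 4.2 From Energy to Dynamic Range

The next two propositions are deterministic, and both are proved in Appendix D. The lower bound comes from a discounted system. Let $r=(1+m/k)^{-1/2}$. Let the columns of $V$ be an orthonormal basis of the real invariant subspace of $A^\top$ belonging to the eigenvalues of modulus greater than $1/r$. Write $\tilde\kappa$ for the imbalance of
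$$\tilde A=rV^\top AV,\qquad\tilde B=V^\top B,$$
with $\tilde\kappa=1$ if there are no such eigenvalues.

**Proposition 5.** *For every unit vector $v$,*
$$R(v)\ge\frac{\mu}{\tilde\kappa\sqrt{e(1+k/m)}}.$$

An upper bound needs more than small energy. A minimum-energy input usually decays forever, so its dynamic range is infinite. We must reach the origin exactly without ever using a small nonzero input. With $u$ ranging over real, square-summable stabilizing sequences, define
$$P(v)=\inf\{\|u\|_\infty:u_1=v\},\qquad \nu_t=\sup\{\|u_t\|:\|u\|_\infty\le1\}.$$
Delaying a sequence shows that $\nu_t$ is nondecreasing. Hence, for every unit $v$,
$$1/\nu_t\le1/\nu_1\le P(v)\le E(v).\tag{4}$$

**Proposition 6.** *For every unit vector $v$,*
$$R(v)\le1+2P(v)+2\sum_{1\le t\le k/m}\frac1{\nu_t}.$$
*This remains true if only finitely supported sequences are allowed in Definition 1.*

*Proof sketch.* An extreme point of the set of bounded stabilizing inputs has full magnitude at all but $k/m$ times. The plank theorem moves the remaining inputs away from zero simultaneously. ∎

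### 4.3 The Dynamic Range Law

**Theorem 7.** *Every controllable pair satisfies $\inf_vR(v)\le(3+2k/m)\mu$. If $B=B_0+\sigma Z$ as in Theorem 3, then with probability at least $1-\delta$, simultaneously for all unit $v$,*
$$\frac{\mu}{\bar\kappa\sqrt{e(1+k/m)}}\le R(v)\le\Big(3\bar\kappa+\frac{2k}m\Big)\mu,\qquad\text{where }\ \bar\kappa=1+\frac{3k\|AB\|}{\sigma\delta}.$$

*Proof.* By (3) and (4), $1/\nu_t\le\mu$. Proposition 6 then gives $R(v)\le1+2E(v)+2k\mu/m$. Choosing $v$ to minimize $E$ proves the first claim.

For the second, note that $\tilde B=V^\top B_0+\sigma V^\top Z$, that $V^\top Z$ is standard Gaussian, and that $\|\tilde A\tilde B\|=r\|V^\top AB\|\le\|AB\|$. Apply Theorem 3 to both systems with failure probability $\delta/2$. This gives $\kappa,\tilde\kappa\le\bar\kappa$, and the claim follows from (3) and Proposition 5. ∎

In particular, no placement of the actuators is much worse than a random one for a controller that chooses its direction. Much better placements can exist, but they do not survive inverse-polynomial noise. For symmetric systems we can identify the polynomial factor.

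**Theorem 8.** *Fix $m\ge1$, $\eta>0$, $\rho\ge1+\eta$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on these four numbers, with the following property. Let $A$ be symmetric with $1+\eta\le|\lambda_i|\le\rho$ for all $i$, and let $B$ be standard Gaussian. With probability at least $1-\delta$,*
$$c\,\frac{|\det A|^{1/m}}{\sqrt k}\le R(v)\le C\,\frac{|\det A|^{1/m}}{\sqrt k}\qquad\text{for every unit }v.$$

*Proof sketch (full proof in Appendix E).* The lower bound combines Theorem 4 with Proposition 5. For the upper bound, stabilizing inputs are the outputs of a lossless filter. The argument behind Theorem 3 shows that, at each frequency, this filter delays all channels equally up to $O(\log k)$ steps. Across frequencies the common delay varies by order $k$. A stationary phase estimate then spreads the energy over order $k$ steps, which lowers the peak by a factor of order $\sqrt k$. Proposition 6 finishes the proof. ∎

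The gain of $\sqrt k$ can fail for complex spectra. Let $m=1$, let $B=e_1$, and let $A$ be $\lambda$ times the cyclic shift, with $\lambda>1$. A bounded stabilizing input must satisfy $\sum_{j\ge0}\lambda^{-jk}u_{1+jk}=0$, so $R\ge\mu-1$.

### 4.4 Extensions

**Stable modes.** Suppose the state has any dimension $d$, with $k$ eigenvalues outside the unit circle and the rest strictly inside. Project the state orthogonally onto the unstable invariant subspace of $A^\top$. This gives an exploding system and preserves Gaussian perturbations. Every stabilizing input stabilizes the projection, and the converse holds for finitely supported inputs. The bounds of Theorems 7 and 8 for the projection therefore hold for the full system, with no dependence on $d$.

**Prediction from noisy outputs.** Let $x_t=Ax_{t-1}$ and $y_t=Cx_t+\xi_t\in\mathbb R^p$, where $(A,C)$ is observable and $x_0,\xi_1,\xi_2,\dots$ are independent standard Gaussians. Given $y_1,\dots,y_{t-1}$, the state $x_t$ has precision matrix
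$$(A^{-t})^\top A^{-t}+\sum_{j=1}^{t-1}(A^{-j})^\top C^\top CA^{-j}.$$
So the error covariance of the best predictor of $y_t$ converges to the matrix $N$ of the pair $(A^\top,C^\top)$. Take $A$ symmetric and $C$ Gaussian. By Theorem 4, with probability $1-\delta$, the limiting error variance in every output direction is $|\det A|^{2/p}$ up to a factor depending only on $p$, $\|A\|$ and $\delta$.

## 5 Limitations and Future Work

We do not know whether the dimension-free bound of Theorem 4 extends to nonsymmetric matrices. That theorem controls only a logarithmic moment, so the constants in Theorem 8 depend exponentially on $1/\delta$. Our upper bounds assume a known, noiseless system and give no bound on the length of the stabilizing sequence. Matching them with a learned feedback policy remains open.

## 6 Conclusion

The exponential obstruction found in [1] does not rely on the first input being random. Slight randomness in the actuators makes every direction almost equally expensive, and the common cost is the $m$-th root of the Mahler measure. Up to logarithmic terms, an actuator needs $\frac1m\sum_i\log_2|\lambda_i|$ bits of dynamic range, and this many suffice.

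## References

[1] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[2] F. Beaucoup, P. Borwein, D. Boyd, C. Pinner. Multiple roots of $[-1,1]$ power series. *J. London Math. Soc.*, 1998.

[3] O. Szehr, R. Zarouf. A constructive approach to Schäffer's conjecture. arXiv:1705.10704.

[4] N. Elia, S. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 2001.

[5] J. Braslavsky, R. Middleton, J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control*, 2007.

[6] L. Qiu, G. Gu, W. Chen. Stabilization of networked multi-input systems with channel resource allocation. *IEEE Trans. Automat. Control*, 2013.

[7] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 1985.

[8] A. Mullhaupt, K. Riedel. Exponential condition number of solutions of the discrete Lyapunov equation. arXiv:1803.04046.

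[9] F. Pasqualetti, S. Zampieri, F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.*, 2014.

[10] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

[11] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[12] A. Edelman, E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 1995.

[13] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

[14] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 1991.

[15] J. A. Ball, I. Gohberg, L. Rodman. *Interpolation of Rational Matrix Functions*. Birkhäuser, 1990.

## A The space of stabilizing inputs

Write $W=A^{-1}$ and $w_i=1/\lambda_i$. We identify a square-summable sequence in $\mathbb C^m$ with the function $u(z)=\sum_{t\ge1}u_tz^{t-1}$ in the Hardy space $H^2$ of the unit disc. Multiplication by a function $\Phi$ is denoted $M_\Phi$. For a $k\times m$ matrix $H$, put
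$$K_Hu=\sum_{t\ge1}W^{t-1}Hu_t,\qquad K=K_B,\qquad G=G(B)=KK^*,\qquad\mathcal U=\ker K.$$
Controllability means $G\succ0$. The orthogonal projection onto $\mathcal U$ is $\Pi=I-K^*G^{-1}K$. Note also that $K(zu)=WKu$.

A square-summable input is stabilizing exactly when it lies in $\mathcal U$. Indeed, $W^{t-1}x_t\to Ku$, so $x_t\to0$ forces $Ku=0$. Conversely, $Ku=0$ gives $x_t=-\sum_{j\ge1}W^jBu_{t+j}\to0$. The formula for $N$ in (2) now follows by taking the least-norm solution of $\sum_{j\ge1}W^jBu_{j+1}=-Bv$.

The next lemma is a standard form of the Beurling–Lax theorem [15]. We include its short proof.

**Lemma 9.** *There is a real rational $m\times m$ function $\Theta$, analytic on the closed unit disc and unitary on the unit circle, such that*
$$\mathcal U=\Theta H^2,\qquad\Pi=M_\Theta M_\Theta^*,\qquad\det\Theta(z)=\pm\prod_{i=1}^k\frac{z-w_i}{1-w_iz}.$$

*Proof.* A change of state coordinates does not affect $\mathcal U$, so assume $G=I$. Then $WW^\top+BB^\top=I$, and we can complete $[W\ B]$ to a real orthogonal matrix $O=\begin{pmatrix}W&B\\X&Y\end{pmatrix}$. Set
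$$L(z)=B^\top(I-zW^\top)^{-1},\qquad\Theta(z)=Y^\top+zL(z)X^\top.$$
Then $[zL(z)\ \ I]\,O^\top=[L(z)\ \ \Theta(z)]$, and orthogonality of $O$ gives
$$I-\Theta(z)\Theta(\zeta)^*=(1-z\bar\zeta)L(z)L(\zeta)^*.$$
Taking $z=\zeta$ on the circle shows that $\Theta$ is unitary there, so $M_\Theta$ is an isometry. Since $K^*x=L(z)x$, the identity also says that $I-M_\Theta M_\Theta^*$ and $K^*K$ agree on the functions $a/(1-\bar\zeta z)$. These have dense span, which proves the first two claims. For the third, take determinants in
$$\begin{pmatrix}I-zW^\top&-zX^\top\\B^\top&Y^\top\end{pmatrix}O=\begin{pmatrix}W-zI&B\\0&I\end{pmatrix},$$
noting that $\Theta(z)$ is the Schur complement of $I-zW^\top$ in the first matrix. ∎

For $|\zeta|<1$ with $\zeta\notin\{w_i\}$, it follows that
$$\min\{\|u\|_2:u\in\mathcal U,\ u(\zeta)=q\}=\sqrt{1-|\zeta|^2}\,\|\Theta(\zeta)^{-1}q\|.\tag{5}$$
At $\zeta=0$ this gives $N=(\Theta(0)\Theta(0)^\top)^{-1}$, and hence $\det N=\mu^{2m}$. We write
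$$\kappa(\zeta)=\|\Theta(\zeta)\|\,\|\Theta(\zeta)^{-1}\|,$$
so that the imbalance is $\kappa=\kappa(0)$.

## B Proof of Theorem 3

We measure the sensitivity of $\mathcal U$ to the input matrix by
$$D_B(H)=G^{-1/2}K_H\Pi,\qquad\Lambda=\max\{\|D_B(H)\|_F:H\text{ real},\ \|H\|_F\le1\},$$
where $\|\cdot\|_F$ is the Hilbert–Schmidt norm. Splitting into real and imaginary parts shows that $\|D_B(H)\|_F\le\Lambda\|H\|_F$ for complex $H$ as well.

**Lemma 10.** *For $|\zeta|<1$ with $\zeta\notin\{w_i\}$,*
$$\kappa(\zeta)\le1+(1+|\zeta|)\,\Lambda\,\|(W-\zeta I)^{-1}B\|.$$

*Proof.* Let $p,q\in\mathbb C^m$ be unit vectors, and let $u\in\mathcal U$ satisfy $u(\zeta)=q$. Put
$$H=(W-\zeta I)^{-1}Bpq^*,\qquad f=K^*G^{-1}K_Hu.$$
Then $Kf=K_Hu$ and
$$\|f\|_2=\|D_B(H)u\|\le\Lambda\|(W-\zeta I)^{-1}B\|\,\|u\|_2.$$
Moreover,
$$K\big((z-\zeta)f\big)=(W-\zeta I)K_Hu=K(pq^*u).$$
Hence $u'=pq^*u-(z-\zeta)f$ lies in $\mathcal U$. It satisfies $u'(\zeta)=p$ and $\|u'\|_2\le\|u\|_2+(1+|\zeta|)\|f\|_2$. Take $u$ to be the minimizer in (5). Then $\|\Theta(\zeta)^{-1}p\|/\|\Theta(\zeta)^{-1}q\|$ is at most the claimed bound, and we maximize over $p$ and $q$. ∎

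**Lemma 11.** *If $B=B_0+\sigma Z$, then $\mathbb E\Lambda\le\sqrt{\pi/2}\;k/\sigma$.*

*Proof.* **The speed of the subspace.** Let $\omega(B)$ be the exterior product of the $k$ rows of $K_B$, viewed as real square-summable sequences. It is a polynomial of degree $k$ in the entries of $B$, so its values lie in a finite-dimensional Euclidean space. Also $\|\omega\|^2=\det G$.

We claim that the derivative of $\omega/\|\omega\|$ in a real direction $H$ has norm $\|D_B(H)\|_F$. Multiplying $K_{B+sH}$ on the left by the fixed matrix $G(B)^{-1/2}$ does not change $\omega/\|\omega\|$. So we may use the orthonormal rows $a_i$ of $G^{-1/2}K$, whose derivatives $\dot a_i$ are the rows of $G^{-1/2}K_H$. The component of $\dot\omega$ orthogonal to $\omega$ is
$$\sum_ia_1\wedge\dots\wedge\Pi\dot a_i\wedge\dots\wedge a_k.$$
Its terms are mutually orthogonal, so its squared norm is $\sum_i\|\Pi\dot a_i\|_2^2=\|D_B(H)\|_F^2$, as claimed.

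**The length of a random loop.** Let $Z'$ be an independent copy of $Z$, and put $B(\theta)=B_0+\sigma(Z\cos\theta+Z'\sin\theta)$. Almost surely, $\omega(B(\theta))$ is a nonzero trigonometric polynomial of degree at most $k$. Its inner product with almost every vector therefore has at most $2k$ zeros in $[0,2\pi)$.

Crofton's formula [12] states that the length of a smooth curve on a unit sphere equals $\pi$ times the expected number of times it meets a uniformly random hyperplane through the origin. Applying it to $\omega/\|\omega\|$, away from the finitely many zeros of $\omega$, gives
$$\int_0^{2\pi}\|D_{B(\theta)}(\dot B(\theta))\|_F\,d\theta\le2\pi k.$$
For each $\theta$, the pair $(B(\theta),\dot B(\theta))$ has the law of $(B,\sigma Z')$. Hence $\sigma\,\mathbb E\|D_B(Z')\|_F\le k$.

Finally, condition on $B$ and project $D_B(Z')$ onto a top left singular vector of the linear map $D_B$. The projection is $\mathcal N(0,\Lambda^2)$, so $\mathbb E[\|D_B(Z')\|_F\mid B]\ge\sqrt{2/\pi}\,\Lambda$. ∎

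At $\zeta=0$, Lemma 10 gives $\kappa\le1+\Lambda\|AB\|$. Since $\sqrt{\pi/2}<3/2$, Lemma 11 and Markov's inequality prove Theorem 3. ∎

## C Proof of Theorem 4

If $m=1$ then $\kappa=1$, so let $m\ge2$. An orthogonal change of state coordinates makes $A$ diagonal and keeps $B$ standard Gaussian. If $b_i^\top$ is the $i$-th row of $B$, then $(Ku)_i=b_i^\top u(w_i)$. Define
$$e_\pm=\frac{e_1\pm\mathrm ie_2}{\sqrt2},\qquad F(z)=\|e_+^*\Theta(z)\|\,\|\Theta(z)^{-1}e_-\|.$$

**Lemma 12.** *Let $\zeta$ be a nonreal point of the open unit disc, and put $s=|\zeta-\bar\zeta|/|1-\zeta^2|$. There are real rotations $O_1,\dots,O_k$, depending only on $\zeta$ and $A$, such that the matrix $B_\zeta$ with rows $b_i^\top O_i$ satisfies*
$$\frac{\det G(B_\zeta)}{\det G(B)}\ge s^{16}F(\zeta)^4.$$

*Proof.* **Preliminaries.** Put
$$\beta_\zeta(z)=\frac{z-\zeta}{1-\bar\zeta z},\qquad g_\zeta(z)=\frac{\sqrt{1-|\zeta|^2}}{1-\bar\zeta z},$$
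so that $s=|\beta_{\bar\zeta}(\zeta)|$. Let $\mathcal K^j_\zeta$ be the orthogonal complement of $\beta_\zeta^jH^2$ in the scalar Hardy space. Then $\mathcal K^1_\zeta$ is spanned by $g_\zeta$, and $\mathcal K_\zeta^2$ has the orthonormal basis $g_\zeta,\beta_\zeta g_\zeta$. Writing a bounded analytic function as $\Phi=\Phi(\zeta)+\beta_\zeta\Phi_1$ gives
$$M_\Phi^*(g_\zeta a)=g_\zeta\Phi(\zeta)^*a,\qquad M_\Phi^*(\beta_\zeta g_\zeta a)=\beta_\zeta g_\zeta\Phi(\zeta)^*a+g_\zeta\Phi_1(\zeta)^*a.\tag{6}$$

For a list of vectors, let $\operatorname{vol}$ be the square root of its Gram determinant. For subspaces $\mathcal A,\mathcal A'$ with bases $\mathcal X,\mathcal X'$, set
$$\operatorname{sep}(\mathcal A,\mathcal A')=\frac{\operatorname{vol}(\mathcal X,\mathcal X')}{\operatorname{vol}(\mathcal X)\operatorname{vol}(\mathcal X')}.$$
This is the factor by which projection onto the orthogonal complement of $\mathcal A'$ multiplies volume on $\mathcal A$. It cannot increase when $\mathcal A'$ is enlarged or, by symmetry, when $\mathcal A$ is enlarged.

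For $j=1,2$, the projection onto the complement of $\mathcal K^j_{\bar\zeta}$ is $MM^*$, where $M$ is multiplication by $\beta_{\bar\zeta}^j$, an isometry. By (6), $M^*$ is triangular on $\mathcal K_\zeta^j$, with diagonal entries of modulus $s^j$. Therefore
$$\operatorname{sep}(\mathcal K^1_\zeta,\mathcal K^1_{\bar\zeta})=s,\qquad\operatorname{sep}(\mathcal K^2_\zeta,\mathcal K^2_{\bar\zeta})=s^4.\tag{7}$$

**A filter that rotates every row.** Define
$$\Psi=\beta_\zeta^2\,e_+e_+^*+\beta_{\bar\zeta}^2\,e_-e_-^*+\beta_\zeta\beta_{\bar\zeta}\sum_{j=3}^me_je_j^*.$$
This function is unitary on the unit circle. For real $w$ we have $\beta_{\bar\zeta}(w)=\overline{\beta_\zeta(w)}$, so $\Psi(w_i)=|\beta_\zeta(w_i)|^2O_i$ for a real rotation $O_i$ of the first two coordinates. With these rotations,
$$KM_\Psi=\operatorname{diag}\big(|\beta_\zeta(w_i)|^2\big)K_{B_\zeta}.$$
By Lemma 9, $\prod_i|\beta_\zeta(w_i)|=|\det\Theta(\zeta)|$. Thus
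$$\det(KM_\Psi M_\Psi^*K^*)=|\det\Theta(\zeta)|^4\det G(B_\zeta).\tag{8}$$

**The same determinant, computed again.** Let $U:\mathbb C^{2m}\to H^2$ be an isometry onto $(\Psi H^2)^\perp$, so that $M_\Psi M_\Psi^*=I-UU^*$. Sylvester's determinant identity and Lemma 9 give
$$\frac{\det(KM_\Psi M_\Psi^*K^*)}{\det G(B)}=\det(I-U^*K^*G^{-1}KU)=\det(U^*M_\Theta M_\Theta^*U)=\frac{\operatorname{vol}(M_\Theta^*\mathcal Y)^2}{\operatorname{vol}(\mathcal Y)^2}\tag{9}$$
for any basis $\mathcal Y$ of $(\Psi H^2)^\perp$. We take $\mathcal Y=(\mathcal X,\bar{\mathcal X})$, where
$$\mathcal X=(g_\zeta e_+,\ g_\zeta e_3,\dots,g_\zeta e_m,\ \beta_\zeta g_\zeta e_+)$$
and the bar conjugates Taylor coefficients. The only nonorthogonal pairs in $\mathcal Y$ are $g_\zeta e_j,g_{\bar\zeta}e_j$ for $j\ge3$. By (7), $\operatorname{vol}(\mathcal Y)=s^{m-2}$.

**The volume of the image.** By (6), the Gram matrix of the first $m-1$ vectors of $M_\Theta^*\mathcal X$ is the compression of $\Theta(\zeta)\Theta(\zeta)^*$ to $e_-^\perp$. By Cramer's rule, their volume is $|\det\Theta(\zeta)|\,\|\Theta(\zeta)^{-1}e_-\|$. These vectors lie in $g_\zeta\mathbb C^m$. The last vector is at distance $\|a\|$ from that space, where $a=\Theta(\zeta)^*e_+$. Hence
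$$\operatorname{vol}(M_\Theta^*\mathcal X)\ge|\det\Theta(\zeta)|\,F(\zeta).$$
Since $\Theta$ is real, $M_\Theta^*\bar{\mathcal X}$ is the conjugate list and has the same volume.

Choose a two-dimensional subspace $\mathcal L\subseteq\mathbb C^m$ containing $a$ and $\bar a$. By (6), $M_\Theta^*\mathcal X$ lies in
$$(\mathcal K_\zeta^2\otimes\mathcal L)\oplus(\mathcal K_\zeta^1\otimes\mathcal L^\perp).$$
The list $M_\Theta^*\bar{\mathcal X}$ lies in the same space with $\bar\zeta$ in place of $\zeta$. By (7), these two spaces have separation $s^8s^{m-2}$. Monotonicity of $\operatorname{sep}$ now gives
$$\frac{\operatorname{vol}(M_\Theta^*\mathcal Y)}{\operatorname{vol}(\mathcal Y)}\ge s^8|\det\Theta(\zeta)|^2F(\zeta)^2.$$
Substitute this into (9) and compare with (8). The nonzero factor $|\det\Theta(\zeta)|^4$ cancels, which proves the lemma. ∎

*Proof of Theorem 4.* Fix $0<\tau<1/\|A\|$. Both $\Theta$ and $\Theta^{-1}$ are analytic on $|z|\le\tau$, so $\log F$ is subharmonic there. On the circle $\zeta=\tau e^{\mathrm i\theta}$, the mean of $\log s$ is $\log\tau$, because $\log|2\sin\theta|$ and $\log|1-\zeta^2|$ both have mean zero. Lemma 12 gives
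$$\log F(0)\le4\log\frac1\tau+\frac1{8\pi}\int_0^{2\pi}\Big(\log\det G(B_{\tau e^{\mathrm i\theta}})-\log\det G(B)\Big)d\theta.$$
Each $B_\zeta$ is standard Gaussian. Also $\log\det G(B)$ is integrable, being the logarithm of a nonzero polynomial in Gaussian variables. By Fubini's theorem the integral has expectation zero. Letting $\tau\uparrow1/\|A\|$ yields
$$\mathbb E\log F(0)\le4\log\|A\|.$$

Let $p$ and $q$ be unit eigenvectors of $N$ for its smallest and largest eigenvalues, chosen uniformly in their eigenspaces. Then
$$F(0)^2=(e_+^*N^{-1}e_+)(e_-^*Ne_-)\ge\kappa^2\cdot\frac{p_1^2+p_2^2}2\cdot\frac{q_1^2+q_2^2}2.$$
For orthogonal $O$, replacing $B$ by $BO$ preserves its law and replaces $N$ by $O^\top NO$. So each of $p$ and $q$ is uniform on the sphere. With $\gamma<\log2$ denoting Euler's constant,
$$\mathbb E\log\frac{p_1^2+p_2^2}2=\mathbb E\log\frac{\chi_2^2}2-\mathbb E\log\chi_m^2\ge-\gamma-\log m\ge-\log(2m).$$
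The same holds for $q$. Hence $\mathbb E\log\kappa\le\mathbb E\log F(0)+\log(2m)$, which proves the theorem. ∎

## D Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Our choice of $r$ gives $r^{k/m}\ge e^{-1/2}$ and $(1-r^2)^{-1}=1+k/m$. If no eigenvalue has modulus above $1/r$, then $\mu\le\sqrt e$ and the claim follows from $R(v)\ge1$.

Otherwise, the identity $rV^\top A=\tilde AV^\top$ shows that $(\tilde A,\tilde B)$ is controllable. The matrix $\tilde A$ is exploding. It satisfies $|\det\tilde A|\ge r^k|\det A|$, since the omitted factors $|r\lambda_i|$ are at most $1$.

Let $u$ be a sequence as in Definition 1. After shifting and scaling we may assume $u_1=v$, so that $\mathrm{IDR}(u)\ge\|u\|_\infty$. The input $\tilde u_t=r^{t-1}u_t$ drives $(\tilde A,\tilde B)$ along the states $r^{t-1}V^\top x_t$, which tend to zero. Applying (3) to that system,
$$\frac{e^{-1/2}\mu}{\tilde\kappa}\le\|\tilde u\|_2\le\sqrt{1+k/m}\;\|u\|_\infty.\qquad∎$$

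The next proof uses the following result.

**Plank theorem** [14]. *Let $\phi_1,\dots,\phi_n$ be linear functionals of norm one on a finite-dimensional real normed space. Let $c_j\in\mathbb R$, and let $h_j>0$ satisfy $\sum_jh_j=1$. Then some $x$ in the unit ball satisfies $|\phi_j(x)-c_j|\ge h_j$ for all $j$.*

*Proof of Proposition 6.* **Passing to a finite horizon.** Let $X_T$ be the space of real $u\in\mathcal U$ supported on $[1,T]$ with $u_1\in\mathbb Rv$, normed by $\|u\|_\infty$. Let $n_t$ be the norm of the map $u\mapsto u_t$ on $X_T$. Fix $\varepsilon\in(0,1)$. We claim that for large $T$,
$$n_1\ge\frac{1-\varepsilon}{P(v)},\qquad n_t\ge(1-\varepsilon)\nu_{t-1}\quad(2\le t\le T).\tag{10}$$

The matrix $[WB\ \cdots\ W^kB]$ has rank $k$. So any finitely supported real $u$ can be moved into $\mathcal U$ by a correction supported on $[2,k+1]$, of size at most $C_0\|Ku\|$, where $C_0$ depends only on $(A,B)$.

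Apply this to a unit pulse at time $t$. Since $W^{t-1}B\to0$, there is $t_1>k+1$, independent of $T$, such that $n_t=1$ for $t_1\le t\le T$. This proves (10) for those $t$.

Only finitely many times $t<t_1$ remain. For $t=1$, take a nearly optimal sequence for $P(v)$. For $t\ge2$, take a nearly optimal sequence for $\nu_{t-1}$ and delay it by one step. Truncate at $T$ and correct. The correction tends to zero as $T\to\infty$, which proves (10).

**Saturating most inputs.** Let $u^0$ be an extreme point of the unit ball of $\{u\in X_T:u_1=0\}$, and let
$$J=\{2\le t\le T:\|u^0_t\|<1\}.$$
If $m|J|>k$, then some nonzero real $f$ supported on $J$ has $Kf=0$. Small multiples of $\pm f$ could be added to $u^0$ without leaving the ball, contradicting extremality. So $|J|\le k/m$. Put $J'=J\cup\{1\}$. By (10) and the monotonicity of $\nu_t$,
$$\Sigma:=\sum_{t\in J'}\frac1{n_t}\le\frac1{1-\varepsilon}\Big(P(v)+\sum_{1\le t\le k/m}\frac1{\nu_t}\Big).$$

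**Repairing the rest.** For $t\in J'$, choose a unit vector $q_t$ such that $\phi_t(u)=q_t^\top u_t/n_t$ has norm one on $X_T$. Apply the plank theorem with
$$h_t=\frac1{n_t\Sigma},\qquad c_t=-\frac{\Sigma+1}{\Sigma}\,\phi_t(u^0).$$
It gives $u^1$ in the unit ball such that $u=\Sigma u^1+(\Sigma+1)u^0$ satisfies $|q_t^\top u_t|\ge1$ for all $t\in J'$. At every other time $t\le T$ we have $\|u_t\|\ge(\Sigma+1)-\Sigma=1$. Also $\|u\|_\infty\le2\Sigma+1$.

So $u$ is a finitely supported stabilizing sequence with $\mathrm{IDR}(u)\le2\Sigma+1$. Its first input is a nonzero multiple of $v$, which we make positive by changing the sign of $u$ if necessary. Let $\varepsilon\to0$. ∎

## E Proof of Theorem 8

Throughout this appendix, $A$ is as in Theorem 8. The two lemmas hold for every $B$ that makes the pair controllable, and their constants depend only on $m,\eta,\rho$. Put
$$r_0=\frac1{1+\eta/2},\qquad\kappa_*=\max_{|z|=r_0}\kappa(z).$$

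**Lemma 13.** *For every $v$, $\ P(v)\le C\big(k^{-1/2}+k^{-3/4}\log\kappa_*\big)E(v)$.*

*Proof.* We construct a real polynomial $f$ with $f(0)=1$ such that every Taylor coefficient of $f\Theta$ has norm at most $C(k^{-1/2}+k^{-3/4}\log\kappa_*)$. The lemma then follows by taking $u=f\Theta\,\Theta(0)^{-1}v$, since $\|\Theta(0)^{-1}v\|=E(v)$.

Write $\det\Theta(e^{\mathrm i\theta})=e^{\mathrm im\varphi(\theta)}$, with $\varphi$ smooth and real on $\mathbb R$. Define the unitary matrix $S(\theta)=e^{-\mathrm i\varphi(\theta)}\Theta(e^{\mathrm i\theta})$.

**All channels have nearly the same delay.** For $z=e^{\mathrm i\theta}$, let $Q=z\Theta(z)^{-1}\Theta'(z)$. Then $\partial_\theta\Theta=\mathrm i\Theta Q$, so $Q$ is Hermitian and
$$\operatorname{tr}Q=m\varphi',\qquad S'=\mathrm iS(Q-\varphi'I).$$
As $y\downarrow0$ we have $\Theta(e^{-y}z)=\Theta(z)(I-yQ+O(y^2))$. Therefore
$$\log\kappa(e^{-y}z)=y\big(\lambda_{\max}(Q)-\lambda_{\min}(Q)\big)+O(y^2).$$
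The annulus $r_0\le|z|\le1$ contains no $w_i$. So $\log\kappa(z)$ is subharmonic there, and it vanishes on the unit circle. Comparison with a multiple of $\log|z|$ gives
$$\log\kappa(e^{-y}z)\le\ell y,\qquad\ell=\frac{\log\kappa_*}{\log(1/r_0)}.$$
Thus the eigenvalues of $Q$ lie in an interval of length $\ell$. Their mean is $\varphi'$, so $\|S'\|\le\ell$.

**The common delay varies with frequency.** Since the $w_i$ are real, Lemma 9 gives $\varphi'(\theta)=p(\cos\theta)$, where
$$p(x)=\frac1m\sum_i\frac{1-w_i^2}{1-2w_ix+w_i^2},\qquad p''(x)=\frac1m\sum_i\frac{8w_i^2(1-w_i^2)}{(1-2w_ix+w_i^2)^3}.$$
As $1/\rho\le|w_i|\le1/(1+\eta)$, we have $p''\ge4\alpha$ on $[-1,1]$ for some $\alpha=ck$. Let $x_*$ minimize $p$ on $[-1,1]$. Then $|p'(x)|\ge4\alpha|x-x_*|$ on this interval. Choose
$$f(z)=(1-z^2)(1-2x_*z+z^2).$$
On the unit circle, $|f|\le8$, $|f'|\le32$, and
$$|f(e^{\mathrm i\theta})|=4|\sin\theta|\,|\cos\theta-x_*|\le|\varphi''(\theta)|/\alpha.\tag{11}$$

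**The oscillatory integral.** The $n$-th Taylor coefficient of $f\Theta$ is $\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\psi}fS\,d\theta$, where $\psi=\varphi-n\theta$. Since $p$ is convex, $[0,2\pi]$ splits into at most four intervals on which $\psi'$ is monotone. Hence
$$\int_0^{2\pi}\Phi(\psi')\,|\psi''|\,d\theta\le4\int_{\mathbb R}\Phi\qquad\text{for every }\Phi\ge0.\tag{12}$$
Let $h(y)=y/(\alpha+y^2)$, and insert
$$1=\frac{\alpha}{\alpha+\psi'^2}+\psi'h(\psi')$$
into the integral. Integrate the second part by parts, using $(e^{\mathrm i\psi})'=\mathrm i\psi'e^{\mathrm i\psi}$. The boundary terms cancel because $e^{\mathrm i\psi}fS$ and $\psi'$ are periodic. We obtain
$$\Big\|\int e^{\mathrm i\psi}fS\Big\|\le\int\frac{\alpha|f|}{\alpha+\psi'^2}+8\int|h'(\psi')\psi''|+32\int|h(\psi')|+\ell\int|h(\psi')|\,|f|.$$
By (11) and (12), the first term is at most $4\pi/\sqrt\alpha$. The second is $O(\alpha^{-1/2})$ by (12), since $\int_{\mathbb R}|h'|=2/\sqrt\alpha$. The third is $O(\alpha^{-1/2})$ since $|h|\le1/(2\sqrt\alpha)$. For the last, Cauchy–Schwarz, (11) and (12) give
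$$\int|h(\psi')|\,|f|\le\Big(\int|f|\Big)^{1/2}\Big(\frac4\alpha\int_{\mathbb R}h^2\Big)^{1/2}=O(\alpha^{-3/4}).$$
These bounds are uniform in $n$, and $\alpha=ck$. ∎

**Lemma 14.** *For $t>6m$, $\ \nu_t\ge c\,k^{3/2}/\mu$.*

*Proof.* Write $\Theta(z)=\sum_j\Theta_jz^j$ and $a=\max_{j\le6m}\|\Theta_j\|$. For a real unit vector $q$ and $j<t$, the input $z^{t-1-j}\Theta q$ is stabilizing, has $\ell_2$ norm one, and equals $\Theta_jq$ at time $t$. So $\nu_t\ge a$ for $t>6m$.

By Lemma 9, near $z=0$,
$$\det\Theta(z)\det\Theta(-z)=\mu^{-2m}\exp\Big(-\sum_{j\ge1}\frac{s_jz^{2j}}j\Big),\qquad s_j=\sum_i\big(\lambda_i^{2j}-\lambda_i^{-2j}\big).$$
Here $s_1\ge\eta k$ and $0\le s_j\le\rho^{2j}k$. The coefficient of $z^{6m}$ in the exponential is
$$\frac{(-s_1)^{3m}}{(3m)!}+O(k^{3m-1}).$$
Its modulus is at least $ck^{3m}$ once $k$ exceeds a constant $k_0$.

On the left side, expand both determinants by columns and apply Hadamard's inequality. The coefficient of $z^{6m}$ has modulus at most $(6m+1)^{2m}a^{2m}$. Hence $a\ge ck^{3/2}/\mu$ for $k>k_0$. For $k\le k_0$, use $a\ge\|\Theta(0)\|\ge1/\mu$ and decrease $c$. ∎

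*Proof of Theorem 8.* Constants may now also depend on $\delta$. The matrix $\tilde A$ is symmetric with norm at most $\rho$, and $\tilde B$ is standard Gaussian. We use Theorem 4 for both systems, Lemma 11, and $\mathbb E\|B\|_F^2=km$. Four applications of Markov's inequality show that, with probability at least $1-\delta$,
$$\kappa,\ \tilde\kappa\le(2m\rho^4)^{4/\delta},\qquad\Lambda\le Ck,\qquad\|B\|\le C\sqrt k.$$
On this event, Proposition 5 gives the lower bound for every $v$.

For the upper bound, $W$ is symmetric with norm at most $1/(1+\eta)<r_0$. So $\|(W-zI)^{-1}\|\le C$ for $|z|=r_0$, and Lemma 10 gives $\kappa_*\le Ck^{3/2}$. Lemma 13 and (3) then give $P(v)\le C\mu/\sqrt k$ for every unit $v$. In Proposition 6, bound the terms with $t\le6m$ by (4) and the others by Lemma 14:
$$R(v)\le1+(2+12m)P(v)+\frac{2k}m\cdot\frac{\mu}{c\,k^{3/2}}\le1+\frac{C\mu}{\sqrt k}.$$
Finally, $\mu\ge(1+\eta)^{k/m}\ge c\sqrt k$, so the additive $1$ is absorbed into the constant. ∎
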